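# Universal Starts for Diffusion Sampling on Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion sampler has to start from a distribution that does not depend on its target. On a non-amenable Lie group the usual choice, the heat kernel, leaves a bias that no amount of noise removes. We ask whether some other choice works for all targets at once, and call such a choice a *universal start*. Amenability does not decide this question. The symmetry groups of the heat and Burgers equations are non-amenable, yet they have universal starts for every choice of noise. The homography group has none for any noise, and the same holds for every noncompact semisimple group with finite center. On the affine group of the plane the answer depends on the noise. The standard Frobenius noise admits no universal start, but one exists once the variance of its dilation component is reduced by a factor of at least three.

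## 1. Introduction

To undo an unknown transformation of a datum, Kim et al. (2026) sample a posterior on a Lie group by reversing a Brownian motion. Their method, TIED, would ideally start from the noised posterior. That distribution is unavailable, so TIED starts from the heat kernel at the identity. In Euclidean space this substitution is harmless when the noise is large. However, all four noncompact groups in their experiments are non-amenable, and Brownian motion on such a group never forgets its origin.

Can the resulting bias be removed by starting somewhere else? One might expect the same obstruction to defeat every start. But non-amenability only says that a *typical* endpoint reveals the origin. A sampler may start from an extremely atypical endpoint. It therefore matters whether the heat kernel is flat anywhere at all, including far out in its tails.

The **main contributions** are the following.

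1. We give a sufficient condition for a universal start in terms of minimal harmonic functions, and a necessary condition in terms of flat regions of the heat kernel.
2. We construct universal starts on both PDE symmetry groups of Kim et al., for every noise. In particular, the constant function lies in the Martin boundary of these non-amenable groups.
3. We rule out universal starts on all noncompact semisimple groups with finite center, in any rank and without symmetry assumptions on the noise.
4. We show that on the affine group, existence depends on the noise and not only on the group.

All results concern exact scores and continuous time.

## 2. Background and Related Work

### 2.1. Diffusion sampling on Lie groups

TIED combines trivialized diffusion (Zhu et al., 2025) with energy-based score estimation (Akhound-Sadegh et al., 2024). Its derivation assumes that the heat kernel approximates the terminal marginal. Path integral samplers avoid this assumption by dividing the target by the terminal density of the noise (Zhang & Chen, 2022). We keep the target and its scores fixed and vary only the start.

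### 2.2. Forgetting the origin

A random walk with enough regularity forgets its origin exactly when its bounded harmonic functions are constant (Derriennic, 1976). For Brownian motion on a connected Lie group, this happens exactly when the group is amenable (Furstenberg, 1963; Azencott, 1970; Birgé & Raugi, 1974). Bénard & Frisch (2026) classify the connected Lie groups on which all adapted walks have only constant bounded harmonic functions. Vázquez (2018) and Anker et al. (2023) describe the failure to forget on hyperbolic and symmetric spaces. These results concern typical endpoints and do not decide whether another start works.

### 2.3. Martin boundaries

Limits of heat kernel ratios along arbitrary endpoints form the space-time Martin boundary; see Dor-On et al. (2026) for discrete groups. Northshield (1993) showed that the Martin boundary of a symmetric walk on a countable amenable group has a fixed point. Our examples give such fixed points on non-amenable Lie groups.

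For semisimple groups with noise invariant under a maximal compact subgroup, our negative result can be read off from the estimates of Anker & Ji (1999) and Anker & Ostellari (2003). The case of general noise needs a different argument. Our positive results combine Ancona's theory with Azencott's method of periods and an extreme point argument of Margulis (1966). A similar descent to hyperbolic planes is used on Sol by Brofferio et al. (2012).

## 3. Target-Independent Initialization

### 3.1. Preliminaries

Let $G$ be a connected Lie group with left Haar measure $\mu$. A *noise* is a basis $X_1,\dots,X_d$ of its Lie algebra. It defines the generator $L=\frac12\sum_i X_i^2$ and a left-invariant Riemannian metric. We write $|g|$ for the distance from $g$ to the identity $e$.

The diffusion $w_t$ started at $e$ has density $k_t$ and semigroup $P_t$. It is the limit of the products of exponentials simulated by TIED, with time measured by accumulated variance.

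A function $h$ is *harmonic* if $Lh=0$. A positive harmonic function is *minimal* if all harmonic functions between $0$ and $h$ are multiples of $h$. The *$h$-process* has transition density $k_t(x^{-1}y)h(y)/h(x)$. It is the forward process with the extra drift $\nabla\log h$.

### 3.2. Problem statement

A *target* is a smooth positive probability density $p$ such that $\int e^{a|g|}p\,d\mu<\infty$ for all $a$. The exact time reversal of the forward process, started from $y$ at time $T$, ends with density

$$p(x\mid y)=\frac{p(x)\,k_T(x^{-1}y)}{p_T(y)},\qquad p_T=p*k_T .$$

On a non-unimodular group, this reversal takes scores relative to right Haar measure. If $y\sim\pi$, the *output* is $\int p(\cdot\mid y)\,\pi(dy)$.

**Definition 3.1.** A sequence $(T_n,\pi_n)$ with $T_n\to\infty$ is a *universal start* if, for every target $p$, the output converges to $p$ in total variation.

Transforming the input datum translates its posterior on the left, and translates of targets are targets. A universal start therefore makes the sampler asymptotically equivariant.

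## 4. Criteria for Universal Starts

### 4.1. Starting from a conditioned process

**Proposition 4.1 (Harmonic starts).** *Normalize positive harmonic functions by $h(e)=1$.*

1. *If $h$ is minimal, the output from $\pi=hk_T$ converges in total variation to $ph/\int ph\,d\mu$ as $T\to\infty$.*
2. *If minimal functions $h_n$ converge locally uniformly to $1$, then $(T_n,h_nk_{T_n})$ is a universal start for suitable $T_n$.*

The proof (§B.2) uses that conditioning by $h$ does not change the reverse kernel. The TIED start is the case $h=1$, and $1$ is minimal on amenable groups. The second statement only needs $1$ to be a *limit* of minimal functions.

### 4.2. Flat sequences

Call $(T_n,y_n)$ a *flat sequence* if $T_n\to\infty$ and

$$\frac{k_{T_n+t}(x^{-1}y_n)}{k_{T_n}(y_n)}\to1\quad\text{locally uniformly in }(t,x)\in\mathbb R\times G.$$

**Proposition 4.2 (Necessity of flatness).** *If a universal start exists, so does a flat sequence. If no flat sequence exists, there are $\varepsilon>0$ and finitely many targets such that, for all large $T$, every $\pi$ has error at least $\varepsilon$ on one of them. If $(T_n,k_{T_n})$ is universal, then $G$ is amenable.*

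The proof (§B.3) uses strict convexity to show that biases from different starting points cannot cancel for all targets. The last statement is a version of the classical facts in §2.2.

## 5. Transformation Groups

The table summarizes the answer for the groups used by Kim et al. The parameter $D$ is defined in §5.3.

| Group | Use | Heat kernel start is universal | A universal start exists |
|---|---|---|---|
| $\mathrm{SO}(10)$ | synthetic | yes | yes |
| $\mathrm{SL}(2,\mathbb R)\ltimes\mathbb R^2$ | Burgers equation | no | **yes, for every noise** |
| $\mathrm{SL}(2,\mathbb R)\ltimes \mathrm H(1,\mathbb R)$ | heat equation | no | **yes, for every noise** |
| $\mathrm{PGL}(3,\mathbb R)$ | homographies | no | **no, for any noise** |
| $\mathrm{Aff}^+(2,\mathbb R)$ | affine maps | no | **yes if $D\le1/3$; no if $D=1$** |

### 5.1. PDE symmetries

**Theorem 5.1.** *Let $G$ be $\mathrm{SL}(2,\mathbb R)\ltimes\mathbb R^2$ or a connected central extension of it, with any noise. There are minimal harmonic functions $h_b$, $b\in\mathbb R$, that converge locally uniformly to $1$ as $b\to\infty$. Hence $G$ has a universal start.*

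The proof is in §B.4. The heat equation group is such a central extension.

The start is obtained by conditioning a random affine map to collapse the plane toward the distant line $x_2=b$. Informally, the process first expands as if it were unconditioned. The later collapse stretches the plane along the line, and this erases the memory of the initial expansion.

### 5.2. Homographies

**Theorem 5.2.** *A connected noncompact semisimple Lie group with finite center has no flat sequence, for any noise. Hence it has no universal start.*

The proof (§B.5) follows the Brownian bridge to a supposedly flat point. Three supermartingales show that, with positive probability, the bridge keeps moving away from its destination until time runs out.

This applies to $\mathrm{PGL}(3,\mathbb R)\cong\mathrm{SL}(3,\mathbb R)$. A repair there must change more than the start. Proposition 4.1 supplies one: for a minimal $h$, run the sampler on the target proportional to $p/h$, starting from $hk_T$.

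### 5.3. Affine transformations

Let $\mathrm{Aff}^+(2,\mathbb R)$ be the group of maps $x\mapsto sx+v$ with $\det s>0$. Write its Lie algebra elements as $(W,v)$, and let $W_0$ be the traceless part of $W$. The *isotropic noise with dilation variance $D>0$* is an orthonormal basis for

$$\|W_0\|_F^2+\frac{(\operatorname{tr}W)^2}{2D}+|v|^2 .$$

The value $D=1$ gives the Frobenius norm.

**Theorem 5.3.** *On $\mathrm{Aff}^+(2,\mathbb R)$ with isotropic noise:*

1. *a universal start exists if $D\le1/3$;*
2. *no flat sequence, and hence no universal start, exists if $D=1$.*

Part 1 (§B.6) checks when the collapse of §5.1 still stretches along the line. Part 2 (§B.7) writes the heat kernel as a line integral of the heat kernel of a symmetric space of $\mathrm{SO}(3,2)$.

## 6. Conclusion

The initialization bias of a diffusion sampler can sometimes be removed even when the forward process never forgets. We settled when this is possible for the PDE and homography groups with arbitrary noise, and for the affine group with Frobenius noise or sufficiently weak dilations.

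Two matters remain open. We conjecture that $D=1/3$ is the exact threshold in Theorem 5.3, but have proved non-existence only at $D=1$. Our construction also gives no rate for $T_n$. The results do not conflict with the experiments of Kim et al., which use finite noise and select the lowest-energy sample.

## References

- Akhound-Sadegh, T., et al. Iterated denoising energy matching for sampling from Boltzmann densities. ICML, 2024.
- Ancona, A. Théorie du potentiel sur les graphes et les variétés. Lecture Notes in Math. 1427, 1990.
- Anker, J.-P., Ji, L. Heat kernel and Green function estimates on noncompact symmetric spaces. GAFA 9, 1999.
- Anker, J.-P., Ostellari, P. The heat kernel on noncompact symmetric spaces. AMS Transl. Ser. 2, 210, 2003.
- Anker, J.-P., Papageorgiou, E., Zhang, H.-W. Asymptotic behavior of solutions to the heat equation on noncompact symmetric spaces. J. Funct. Anal. 284, 2023.
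- Azencott, R. *Espaces de Poisson des groupes localement compacts*. Lecture Notes in Math. 148, 1970.
- Bénard, T., Frisch, J. Classification of Choquet–Deny Lie groups. arXiv:2609.11731, 2026.
- Benoist, Y., Quint, J.-F. *Random Walks on Reductive Groups*. Springer, 2016.
- Birgé, L., Raugi, A. Fonctions harmoniques sur les groupes moyennables. C. R. Acad. Sci. Paris 278, 1974.
- Brofferio, S., Salvatori, M., Woess, W. Brownian motion and harmonic functions on Sol(p,q). IMRN, 2012.
- Derriennic, Y. Lois « zéro ou deux » pour les processus de Markov. Ann. Inst. H. Poincaré B 12, 1976.
- Dor-On, A., Gekhtman, I., Prudnikov, P. Space-time boundaries for random walks and their application to operator algebras. arXiv:2603.05967, 2026.
- Furstenberg, H. A Poisson formula for semi-simple Lie groups. Ann. of Math. 77, 1963.
- Guivarc'h, Y., Raugi, A. Frontière de Furstenberg, propriétés de contraction et théorèmes de convergence. Z. Wahrsch. 69, 1985.
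- Kim, J., Kaba, S.-O., Park, J., Hong, S., Ravanbakhsh, S. Inverting data transformations via diffusion sampling. arXiv:2602.08267, 2026.
- Margulis, G. Positive harmonic functions on nilpotent groups. Soviet Math. Dokl. 7, 1966.
- Northshield, S. Amenability and superharmonic functions. Proc. AMS 119, 1993.
- Robinson, D. *Elliptic Operators and Lie Groups*. Oxford, 1991.
- Varopoulos, N., Saloff-Coste, L., Coulhon, T. *Analysis and Geometry on Groups*. Cambridge, 1992.
- Vázquez, J. L. Asymptotic behaviour for the heat equation in hyperbolic space. arXiv:1811.09034, 2018.
- Zhang, Q., Chen, Y. Path integral sampler. ICLR, 2022.
- Zhu, Y., et al. Trivialized momentum facilitates diffusion generative modeling on Lie groups. ICLR, 2025.

## Appendix A. Background

We use the following known results.

**(A1) Local estimates** (Varopoulos et al., 1992). A nonnegative solution of $\partial_tu=Lu$ on $(0,\infty)\times G$, such as $k_t(x^{-1}y)$, satisfies

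$$u(t,xw)\le u(t+s,x)\,e^{C(1+s+|w|^2/s)}\qquad(t\ge1,\ s>0).$$

Locally bounded families of solutions are locally uniformly precompact. Positive harmonic functions satisfy $|\nabla\log h|\le C$. For $t$ in a compact subset of $(0,\infty)$, we have $k_t(g)\le Ce^{-c|g|^2}$. Balls grow at most exponentially.

**(A2) Analyticity** (Robinson, 1991). For bounded $f$, the function $t\mapsto P_tf(x)$ is real-analytic on $(0,\infty)$. Solutions that are bounded on finite time intervals satisfy $u(t+s)=P_su(t)$.

**(A3) Positive drift.** Let $G=KAN$ be noncompact semisimple with finite center, and define $H(g)\in\mathfrak a$ by $g\in Ke^{H(g)}N$. There is $\epsilon\in(0,1]$ such that every simple root $\alpha$ satisfies

$$\sup_{\kappa\in K}\mathbb E\,e^{-\epsilon\alpha(H(w_t\kappa))}\le Ce^{-ct}.$$

Indeed, for some $m$ the mean of $\alpha(H(w_m\kappa))$ is positive uniformly in $\kappa$ (Guivarc'h & Raugi, 1985; Benoist & Quint, 2016, Ch. 10). A Taylor expansion in $\epsilon$ and the cocycle identity then give the bound.

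**(A4) Hyperbolic Martin boundaries** (Ancona, 1990). Consider a complete Gromov hyperbolic manifold of bounded geometry and a uniformly elliptic operator $L$ with uniformly bounded smooth coefficients. Suppose $L+c$ has a Green function for some $c>0$. Then the Martin and Gromov compactifications coincide, and every boundary kernel $K_b$ is minimal. By general Martin theory, $K_b$ depends continuously on $b$, and the $K_b$-process converges to $b$.

## Appendix B. Proofs

### B.1. Periods of harmonic functions

**Lemma B.1.** *Let $h>0$ be harmonic with $h(a\,\cdot)=h$, and let $\mathcal C$ be the set of harmonic functions $0\le h'\le h$. Every $h'\in\mathcal C$ satisfies $h'(a\,\cdot)=h'$ in either of the following cases.*

1. *There is $C\geq1$ with $h'(a\,\cdot)\le Ch'$ for all $h'\in\mathcal C$.*
2. *From every starting point, the $h$-process $g_t$ satisfies $\liminf_{t\to\infty}|g_t^{-1}ag_t|=0$ almost surely.*

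*Proof.* (1) Put $\Theta h'=h'(a\,\cdot)$. Applying the hypothesis to $h'$ and to $h-h'$ shows that both functions $h'\pm(\Theta h'-h')/C$ belong to $\mathcal C$. Thus $\Theta$ fixes every extreme point of the compact convex set $\mathcal C$. By the Krein–Milman theorem, it fixes all of $\mathcal C$.

(2) By (A1), $\phi=h'/h$ is Lipschitz. Under the $h$-process, $\phi(ag_t)-\phi(g_t)$ is a bounded martingale, and its absolute value is at most $C|g_t^{-1}ag_t|$. Its limit is therefore zero, and so is its initial value. ∎

### B.2. Proof of Proposition 4.1

Let $P^h_T$ be the kernel of the $h$-process, and put

$$\epsilon_T^h(x)=\|\delta_xP^h_T-\delta_eP^h_T\|_{TV}.$$

This quantity is nonincreasing in $T$. We claim that it tends to zero when $h$ is minimal.

Otherwise, choose sets $S_T$ attaining the distance. A subsequence of $P_{T+t}(h1_{S_T})$ converges to a solution $0\le u\le h$ on $\mathbb R\times G$ for which $u(0,\cdot)/h$ is not constant. By (A1), every solution between $0$ and $h$ on $\mathbb R\times G$ satisfies $u(t-s,\cdot)\le C_su(t,\cdot)$ for $s>0$. The proof of Lemma B.1(1), applied to the time shift, shows that $u$ is independent of time. This contradicts minimality.

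Now start the $h$-process from $p^h=ph/\int ph\,d\mu$. The joint density of $(g_0,g_T)$ is proportional to $p(x)k_T(x^{-1}y)h(y)$, so the law of $g_0$ given $g_T=y$ is $p(\cdot\mid y)$. Thus the start $p^hP_T^h$ has output exactly $p^h$. Since $hk_T=\delta_eP^h_T$, the output from $hk_T$ is within $\int p^h\epsilon^h_T\,d\mu$ of $p^h$. This proves (1).

For (2), choose $T_n\ge n$ with $\int_{|x|\le n}\epsilon^{h_n}_{T_n}\,d\mu\le1/n$. This choice does not involve $p$. Since $h_n\le e^{C|x|}$, dominated convergence gives $p^{h_n}\to p$ in $L^1$. Also $\int p\,\epsilon^{h_n}_{T_n}\,d\mu\to0$, so the error bound tends to zero. ∎

### B.3. Proof of Proposition 4.2

Fix a target $p$ and smooth functions $f_j\ge0$ of compact support that are uniformly dense among the nonnegative functions in $C_c(G)$. We assume only that the output of $(T_n,\pi_n)$ converges for $p$ and for the targets proportional to $(1+f_j)p$.

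Put $m_j(y)=\int f_j\,p(\cdot\mid y)\,d\mu$ and $\bar f_j=\int f_jp\,d\mu$. Under the target proportional to $(1+f_j)p$, the conditional mean of $1/(1+f_j)$ given $y$ is $1/(1+m_j(y))$. Hence

$$\int m_j\,d\pi_n\to\bar f_j,\qquad\int\frac{d\pi_n}{1+m_j}\to\frac1{1+\bar f_j}.$$

By strict convexity, $m_j\to\bar f_j$ in $\pi_n$-probability. So there are sets $\Omega_n$ with $\pi_n(\Omega_n)\to1$ such that, for every choice of $y_n\in\Omega_n$, the functions

$$u_n(t,x)=k_{T_n+t}(x^{-1}y_n)/p_{T_n}(y_n)$$

satisfy $u_n(0,\cdot)\to1$ vaguely.

By (A1), $u_n(t,x)\le e^{C(1+|t|)}u_n(0,x)$ for $1-T_n\le t<0$, and the $u_n$ are locally bounded on $t<0$. Any subsequential limit $u$ solves the heat equation on $t<0$ and satisfies $u\le e^{C(1+|t|)}$.

For a test function $\varphi$ and $-1\le t<0$, integration by parts gives

$$\Big|\int(u_n(0)-u_n(t))\varphi\,d\mu\Big|\le C_\varphi|t|.$$

Hence $u(t)\to1$ vaguely as $t\uparrow0$. It follows that $P_su(t)=1$ for $s\ge|t|$, and by (A2) for all $s>0$. So $u\equiv1$, and $u_n\to1$ locally uniformly on $t<0$. If $s_n\to\infty$ slowly enough, then $(T_n-s_n,y_n)$ is flat.

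Only countably many targets were used. If the second assertion failed, a diagonal choice would give a start that converges for all of them, and hence a flat sequence.

Finally, let $\pi_n=k_{T_n}$. By (A1), $k_{T_n-1}\le Ck_{T_n}$, so $\Omega_n$ has $k_{T_n-1}$-mass tending to one. On $\Omega_n$ we have $k_{T_n-1}(x^{-1}y)/k_{T_n-1}(y)\to1$, uniformly in $y$ and locally uniformly in $x$. Thus $\|k_{T_n-1}(x^{-1}\cdot)-k_{T_n-1}\|_1\to0$ locally uniformly. This is Reiter's criterion for amenability. ∎

### B.4. Proof of Theorem 5.1

First let $G=\mathrm{SL}(2,\mathbb R)\ltimes\mathbb R^2$.

**A hyperbolic quotient.** Map $g=(s,v)$ to its second row,

$$\varpi(g)=(\xi,c)=(s^\top e_2,\,v_2)\in\mathcal Y=(\mathbb R^2\setminus\{0\})\times\mathbb R.$$

Right multiplication by $(s',v')$ sends $(\xi,c)$ to $(s'^\top\xi,\,c+\langle\xi,v'\rangle)$. This action is transitive, so $L$ descends to an elliptic operator on $\mathcal Y$.

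The descended operator commutes with the maps $(\xi,c)\mapsto(\lambda\xi,\lambda c+b)$ for $\lambda>0$. These maps act cocompactly and isometrically for the metric $(|d\xi|^2+dc^2)/|\xi|^2$, which makes $\mathcal Y$ isometric to $\mathbb H^2\times S^1$. The operator is therefore uniformly elliptic with bounded coefficients.

By (A3), applied to $s_t^\top$, there are $\epsilon,\gamma>0$ with

$$P_t|\xi|^{-\epsilon}\le Ce^{-\gamma t}|\xi|^{-\epsilon}.\tag{1}$$

So $L+\gamma/2$ has a Green function, and (A4) applies with boundary $\mathbb R\cup\{\infty\}$. By (1), the unconditioned process converges to $\infty$. Hence $K_\infty=1$.

Put $h_b=K_b\circ\varpi$, normalized at $e$. Continuity of the kernels gives $h_b\to1$ locally uniformly as $b\to\infty$. For finite $b$, the $h_b$-process satisfies $(\xi_t,c_t)\to(0,b)$.

**Minimality on $G$.** The fibers of $\varpi$ are the cosets $Ug$, where $U$ consists of the shears

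$$a(x)=x+(\beta x_2+\beta')e_1 .$$

A direct computation gives

$$g^{-1}ag(x)=x+\big(\beta(\langle\xi,x\rangle+c)+\beta'\big)s^{-1}e_1,\qquad|s^{-1}e_1|=\frac{|\xi|}{\det s}.\tag{2}$$

Here $\det s=1$, so $g_t^{-1}ag_t\to e$ along the $h_b$-process. By Lemma B.1(2), every harmonic function between $0$ and $h_b$ is $U$-invariant. Such a function descends to $\mathcal Y$, where $K_b$ is minimal. Thus $h_b$ is minimal.

**Central extensions.** Any noise on a central extension projects to a noise on $G$. Lift the corresponding $h_b$. For $z$ in the kernel of the projection and harmonic $h'\geq0$, (A1) gives $h'(zg)=h'(gz)\le C_zh'(g)$. By Lemma B.1(1), every harmonic function between $0$ and the lift descends to $G$. The lift is therefore minimal, and Proposition 4.1 completes the proof. ∎

### B.5. Proof of Theorem 5.2

Suppose a flat sequence exists, and write $(T,y)$ for a term far along it. Flatness is preserved when $y$ is multiplied on the left by elements tending to infinity slowly enough. By the Cartan decomposition, we may therefore assume that $y=e^Y\kappa_0$, where $\kappa_0\in K$ and $\alpha(Y)\to\infty$ for every simple root $\alpha$.

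Put $f_t(z)=k_t(z\kappa_0)$. Since $G$ is unimodular, $k_t(g^{-1})=k_t(g)$. Thus (A1) applies on both sides, and for $t,s\ge1$,

$$f_t(wzw')\le f_{t+s}(z)\,e^{C(s+(|w|^2+|w'|^2)/s)}.\tag{3}$$

Fix $C_0$, independent of $t\geq 1$, such that for all $\kappa\in K$ and $|w'|\le1$,

$$f_t(\kappa zw')\le C_0f_{t+1}(z),\qquad k_t(z\kappa)\le C_0k_{t+1}(z).$$

Let $\psi(H)=\sum_\alpha e^{-\epsilon\alpha(H)}$, summed over the simple roots. By (A3), we can fix $m\geq1$ with

$$C_0^2\,\mathbb E\,\psi(H(w_{m+1}))\le\tfrac1{40}.$$

We will then fix constants $S$, $r$ and $\delta$, in that order, independently of $(T,y)$.

**The bridge.** Put $t_j=T-jm$, and let $J$ be the index with $t_J\in[m+1,2m+1)$. Define a Markov chain by $z_0=e^Y$ and $z_{j+1}=wz_j$, where $w$ has conditional density

$$k_m(w)\,f_{t_j-m}(wz_j)/f_{t_j}(z_j).\tag{4}$$

For every $x\in G$ and $s>-m-1$, the ratio $f_{t_j+s}(z_jx)/f_{t_j}(z_j)$ is a positive martingale for $j\le J$.

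Write $z_j=\kappa_je^{Y_j}n_j$ in Iwasawa coordinates. If $w\kappa_j=\kappa_{j+1}e^Hn$, then

$$Y_{j+1}=Y_j+H,\qquad n_{j+1}=(e^{-Y_j}ne^{Y_j})\,n_j.$$

Put $V_j=\max_\alpha e^{-\epsilon\alpha(Y_j)}$. Then $V_{j+1}\le V_j\psi(H)$. Both $\psi(H)$ and $\|\log n\|$ are at most $Ce^{C|w|}$. Consequently, when $V_j\le1$,

$$|n_{j+1}n_j^{-1}|\le CV_je^{C|w|}.\tag{5}$$

**Controlling large steps.** Consider the martingale

$$R_j=f_{t_j+S}(z_j)/f_{t_j}(z_j).$$

Choose $S$ large compared with the Gaussian constants in (A1) for times in $[m,2m+1]$. Then (3) has two consequences.

- If $R_j\le10$, the density (4) is at most $Ce^{-c|w|^2}$.
- If $R_J\le10$, then $|z_J|$ is bounded by a constant. Indeed, $f_{t_J}(z)\le Ce^{-c|z|^2}$, whereas $f_{t_J+S}(z)\ge c_Se^{-C|z|^2/S}$.

Choose $r$ so that, whenever $R_j\le10$, steps with $|w|>r$ contribute at most $1/4$ to the conditional mean of $\psi(H)$.

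**Controlling bounded steps.** Let $\nu$ be the image under $w\mapsto H(w)$ of the measure

$$C_0^2\,\psi(H(w))\,k_{m+1}(w)\,1\{|w|\le r+\operatorname{diam}K\}\,d\mu(w).$$

It has compact support and mass at most $1/40$. Define the martingale

$$M_j=\int\frac{f_{t_j-m+1}(z_je^H)}{f_{t_j}(z_j)}\,\nu(dH).$$

We have the identity

$$wz_j=\kappa_{j+1}\kappa_j^{-1}\cdot z_je^H\cdot(e^{-H}n_je^H)^{-1}n_{j+1}.$$

Choose $\delta<1$ so small that the product of the last two factors has length at most $1$ whenever $|w|\le r$ and $V_j,|n_j|\le\delta$. This is possible by (5). For such steps,

$$f_{t_j-m}(wz_j)\le C_0f_{t_j-m+1}(z_je^H).$$

After the substitution $w\mapsto w\kappa_j$ in (4), these steps contribute at most $M_j$ to the conditional mean of $\psi(H)$. Decrease $\delta$ further so that $R_J\le10$ forces $V_J>\delta$.

**The contradiction.** As long as $R_j\le10$, $M_j\le1/4$ and $V_j,|n_j|\le\delta$, we have shown that

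$$\mathbb E[V_{j+1}\mid z_j]\le\tfrac12V_j,\qquad\mathbb E[\,|n_{j+1}|\mid z_j]\le|n_j|+C_1V_j$$

for a constant $C_1$. Hence $Z_j=|n_j|+(2C_1+1)V_j$ is a nonnegative supermartingale when stopped at the first violation of

$$R_j\le10,\qquad M_j\le\tfrac14,\qquad Z_j\le\delta.\tag{6}$$

Along the flat sequence, $R_0\to1$ and $Z_0\to0$. Since $z_0e^H=e^Hz_0$, flatness also gives $M_0\to\nu(\mathfrak a)\le1/40$. By the maximal inequality, the probability that (6) fails for some $j\le J$ is at most $1/10+1/10+o(1)$.

So with positive probability, $R_J\le10$ and $V_J\le\delta$. This contradicts the choice of $\delta$. ∎

### B.6. Proof of Theorem 5.3(1)

Use the map $\varpi$ of §B.4, now on $\mathrm{Aff}^+(2,\mathbb R)$. Put $\theta=\log|\xi|$ and $\ell=\log\det s$. On functions of $(\theta,\ell)$, the generator is

$$L=\frac{1+D}4\,\partial_\theta^2+D\,\partial_\theta\partial_\ell+D\,\partial_\ell^2+\frac12\,\partial_\theta.$$

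To check this, note that the traceless directions give $\theta$ variance $1/2$ and drift $1/2$ per unit time. The unit dilation $\sqrt{D/2}\,I$ acts as $\sqrt{D/2}\,(\partial_\theta+2\partial_\ell)$.

Thus (1) holds. As in §B.4, we obtain harmonic functions $h_b\to1$ whose processes satisfy $(\xi_t,c_t)\to(0,b)$. It remains to prove that they are minimal.

The function $h_*=e^{-2\theta/(1+D)}$ is harmonic. Under the $h_*$-process, $(\theta,\ell)$ is a Brownian motion with drift $\big(-\frac12,-\frac{2D}{1+D}\big)$. So $\theta-\ell$ has positive variance and drift

$$\frac{3D-1}{2(1+D)}\le0.$$

Consequently, almost surely,

$$\liminf_{t\to\infty}\ |\xi_t|/\det s_t=0.\tag{7}$$

The Martin representation on $\mathcal Y$ writes the $h_*$-process as a mixture of $h_b$-processes. The point $b=\infty$ has no weight, because $\theta_t\to-\infty$. Hence (7) holds almost surely for some finite $b$ when the process starts at $e$. The maximum principle extends this to every starting point, and translation in $c$ extends it to every finite $b$.

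By (2) and Lemma B.1(2), every harmonic function $0\le h'\le h_b$ is $U$-invariant.

The fibers of $\varpi$ are now the orbits of the group generated by $U$ and the maps $a=\operatorname{diag}(\lambda,1)$, $\lambda>0$. Given $g$, let $w$ be the linear map that fixes $\xi$ and multiplies $\xi^\perp$ by $\lambda$. The elements $ag$ and $gw$ have the same second row and the same determinant, so $ag\in Ugw$. Therefore

$$h'(ag)=h'(gw)\le C_\lambda h'(g).$$

By Lemma B.1(1), $h'$ is also $a$-invariant, so it descends to $\mathcal Y$. Thus $h_b$ is minimal, and Proposition 4.1 applies. ∎

### B.7. Proof of Theorem 5.3(2)

Put $\bar k_t(y)=\int_{\mathrm{SO}(2)}k_t(y\kappa)\,d\kappa$. The noise is invariant under conjugation by rotations. Hence $\bar k_t$ is invariant under rotations on both sides, and a flat sequence for $k$ is also flat for $\bar k$. Suppose that $(T,y)$ runs through such a sequence.

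**Step 1: a lift to a symmetric space.** Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. The matrices

$$\begin{pmatrix}W&v&zJ\\0&0&-v^\top\\0&0&-W^\top\end{pmatrix}\in\mathfrak{so}(3,2)$$

generate a connected group $\hat G=\mathrm{GL}^+(2,\mathbb R)\ltimes\mathrm H(1,\mathbb R)$. Its quotient by the $z$-line is $\mathrm{Aff}^+(2,\mathbb R)$. The group $\hat G$ acts transitively on the symmetric space $X$ of $\mathrm{SO}(3,2)$, with stabilizer $\mathrm{SO}(2)$. The metric at the base point is $\|W^{\rm sym}\|_F^2+\frac12|v|^2+\frac12z^2$.

Give $\hat G$ the noise that is orthonormal for $\|W\|_F^2+\frac12|v|^2+\frac12z^2$. It projects to the noise with $D=1$, up to the scale of translations. That scale is irrelevant, because conjugation by a dilation changes it arbitrarily.

The lifted generator is symmetric for right Haar measure, which is $(\det s)^2$ times the Riemannian volume on $X$. On $X$, the generator is therefore the Doob transform of $\frac12\Delta_X$ by the eigenfunction $\det s$.

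Write elements of $\hat G$ as $\exp(v,z)\,s$. Left Haar measure is $ds\,dv\,dz/(\det s)^2$ on $\hat G$ and $ds\,dv/\det s$ on the affine group, where $ds$ is Haar measure on $\mathrm{GL}^+(2,\mathbb R)$. Integrating out $z$ gives

$$\bar k_t(s,v)=Ce^{-\gamma t}\int_{\mathbb R}\mathcal H_t\big(Y(s,v,z)\big)\,dz\tag{8}$$

for a constant $\gamma$. Here $\mathcal H_t$ is the heat kernel of $\frac12\Delta_X$, and $Y=(Y_1,Y_2)$ is the Cartan projection, with $Y_1\ge Y_2\ge0$.

The estimate of Anker & Ostellari (2003), valid for all $t>0$ and all $Y$, reads

$$\mathcal H_t(Y)\asymp t^{-3}e^{-|\rho|^2t/2}\,e^{-\rho(Y)-|Y|^2/2t}\prod_{\alpha>0}\frac{1+\alpha(Y)}{(1+t+\alpha(Y))^{1/2}}.\tag{9}$$

The four positive roots are $Y_1\pm Y_2$, $Y_1$ and $Y_2$, and $\rho(Y)=Y_1+\frac12(Y_1+Y_2)$.

**Step 2: the Cartan projection.** Let $s=\operatorname{diag}(\sigma_1,\sigma_2)$ with $\sigma_1\ge\sigma_2$, and put $d=\sqrt{\sigma_1\sigma_2}$. In the standard and spin representations, $\exp(v,z)s$ is

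$$\begin{pmatrix}s&v&(zJ-\frac12vv^\top)s^{-\top}\\0&1&-v^\top s^{-\top}\\0&0&s^{-\top}\end{pmatrix}\quad\text{and}\quad\frac1d\begin{pmatrix}d^2&v^\top Js&z\\0&s&v\\0&0&1\end{pmatrix},$$

the latter up to fixed nonzero factors in the off-diagonal blocks. Their norms are comparable to $e^{Y_1}$ and $e^{(Y_1+Y_2)/2}$.

Put $z_*=v_1v_2/2$ and

$$\begin{aligned}
F_4&=A_0+A_1+|z|,&A_0&=1+|v_2|,&A_1&=\sigma_1(1+\sigma_2+|v_2|)+(1+\sigma_2)|v_1|,\\
F_5&=B_0+B_1+|z-z_*|,&B_0&=1+v_2^2,&B_1&=\sigma_1\sigma_2+v_1^2\sigma_2/\sigma_1.
\end{aligned}$$

Comparing entries, and absorbing cross terms by the arithmetic–geometric mean inequality, gives

$$e^{(Y_1+Y_2)/2}\asymp F_4/\sqrt{\sigma_1\sigma_2},\qquad e^{Y_1}\asymp F_5/\sigma_2.\tag{10}$$

**Step 3: normalizing the flat sequence.** After a bounded translation, $|v|\ge1$. Rotate so that $e_1$ makes an angle of at most $\pi/4$ with both the line $\mathbb Rv$ and a major axis of $s$. Multiply on the left by $\operatorname{diag}(M,1)$, with $M\to\infty$ slowly enough to preserve flatness. Both directions are now within $O(1/M)$ of $e_1$, and both $|v|$ and $\sigma_1/\sigma_2$ are at least $M/\sqrt2$.

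After diagonalizing $s$ by rotations, we may therefore assume

$$\sigma_1/\sigma_2\to\infty,\qquad|v_1|/(1+|v_2|)\to\infty.$$

In particular, $A_0=o(A_1)$ and $B_0=o(A_1+|z_*|)$.

By (9), $\mathcal H_{T+1}(Y)/\mathcal H_T(Y)\ge c\,e^{|Y|^2/(2T(T+1))}$. Flatness in time and Markov's inequality then give a constant $C_2$ such that at least half of the integral (8) at $t=T$ comes from $|Y|\le C_2T$.

**Step 4: a bounded move that increases the kernel.** Fix $\lambda\in(0,1/2)$ and put $y'=\operatorname{diag}(\lambda,1)\,y$. This multiplies $\sigma_1$, $v_1$, $z_*$, $A_1$ and $B_1$ by $\lambda$, and leaves $A_0$ and $B_0$ unchanged. Define

$$z'=\begin{cases}\lambda z,&|z-z_*|\ge B_0/\lambda,\\ z-z_*+\lambda z_*,&|z-z_*|<B_0/\lambda.\end{cases}$$

This map is at most two-to-one. Let primes denote values at $(y',z')$. Far along the sequence, Step 3 gives the following, with constants independent of $\lambda$.

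- In the first case, $F_4'\asymp\lambda F_4$, $F_5'\asymp\lambda F_5$ and $dz'=\lambda\,dz$.
- In the second case, $F_4'\asymp\lambda F_4$, $\lambda F_5\le F_5'\le F_5$ and $dz'=dz$.

In both cases, (10) gives

$$e^{-\rho(Y')}\,dz'\ge c\lambda^{-1/2}e^{-\rho(Y)}\,dz.$$

It also shows that $\Delta=Y'-Y$ satisfies $\Delta_1\le C$, $\Delta_1+\Delta_2\le C$ and $|\Delta|\le C\log(1/\lambda)$. Hence

$$\langle Y,\Delta\rangle=(Y_1-Y_2)\Delta_1+Y_2(\Delta_1+\Delta_2)\le C|Y|.$$

On the set $|Y|\le C_2T$, the Gaussian factor in (9) therefore decreases by at most a constant factor once $T$ is large. The product over roots decreases by at most a factor $C\log^6(1/\lambda)$. Integrating over this set gives

$$\liminf\frac{\bar k_T(y')}{\bar k_T(y)}\ge\frac{c\,\lambda^{-1/2}}{\log^6(1/\lambda)},$$

with $c$ independent of $\lambda$. For small $\lambda$ the right side exceeds $1$, which contradicts flatness. ∎
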